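# Contextual Bandits Under Irreversible Escalation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a contextual bandit with $n$ rounds and $K$ ordered actions, in which the action prescribed to an individual can be raised but never lowered. Without this constraint, the regret against a finite class $\Pi$ of experts is $O(\sqrt{Kn\log|\Pi|})$ (Auer et al. 2002). With the constraint and without contexts, the regret is linear even for Lipschitz rewards, and Chen (2021) left the contextual case open. We show that the unconstrained guarantee survives up to a factor $\sqrt{\log n}$, with no assumption on the shape of the rewards or on $\Pi$. If the population is split at random into $N$ cohorts, our policy has regret $O(\sqrt{Kn\log|\Pi|\log n}+Kn/N)$, and a term $n/N$ is necessary. If the contexts have a bounded density, no cohorts are needed. We also classify all finite partial orders on the actions. With enough cohorts, the minimax regret is $\tilde\Theta(\sqrt n)$ for a total order, $\tilde\Theta(n^{2/3})$ for any other order with a least element, and $\Theta(n)$ otherwise.

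## 1. Introduction

Many personalized decisions are easier to extend than to retract. A dosing protocol escalates, a seller promises that a quoted price will never rise, and a platform releases a feature that it cannot withdraw. Contextual bandit algorithms assume the opposite: they try an action on a type of individual and drop it if it performs poorly. When the rule in force can only move upward, a mistaken escalation is paid for until the end of the horizon.

The cost of this restriction is well understood without contexts. Chen (2021) showed that a learner with a monotone action sequence has linear regret on Lipschitz rewards. For unimodal Lipschitz rewards, the minimax regret is $\tilde\Theta(n^{3/4})$ (Chen 2021, Jia et al. 2021). Faster rates are known under curvature conditions (Salem et al. 2026) or parametric models (Jia et al. 2023). All of these guarantees use the shape of the reward to infer what lies above the current action.

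Chen (2021, Conclusion) asked whether the monotonicity requirement can be incorporated into contextual bandits, without fixing a model. We require that the rule posted by the learner never lower its prescription for any individual. The standard contextual bandit problem makes no shape assumption at all, which raises the first question.

> *Q1) Can a learner that only escalates achieve $\tilde O(\sqrt{Kn\log|\Pi|})$ regret for arbitrary rewards and an arbitrary class $\Pi$?*

Irreversible actions need not lie on a line. A patient may start either of two treatments, each of which rules out the other. This raises the second question.

> *Q2) How does the minimax regret depend on the order that describes the permitted changes?*

We answer Q1 affirmatively whenever the population can be divided finely enough, and we answer Q2 for every finite partial order.

### 1.1. Our Contributions

1. **A cautious update.** We charge each escalation immediately for the regret that it locks in. We then give a closed-form escalation whose charge averages to zero over any given distribution on experts, for *every* reward vector. The total variance of estimating these charges from bandit feedback is $O(Kn\log n)$; see Proposition 1.

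2. **A near-optimal escalation policy.**
   - **Arbitrary experts.** The Cautious Exponential Weights (CEW) policy has regret $O(\sqrt{Kn\log|\Pi|\log n}+Kn/N)$; see Theorem 1.
   - **Continuous contexts.** With a bounded context density, the second term disappears even for $N=1$. For Lipschitz rewards with $d$ covariates, this gives the unconstrained rate $\tilde O(n^{(d+2)/(d+3)})$ without unimodality; see Corollaries 1 and 2.

3. **Lower bounds and a classification.**
   - **Total orders.** Even without noise, the regret is $\Omega(\sqrt n+n/N)$, and the horizon must be known; see Theorem 2.
   - **Partial orders.** A single incomparable pair of actions raises the regret to at least order $n^{2/3}$; see Theorems 3 and 4.

| Permitted changes | Minimax regret |
|---|---|
| Unconstrained (known) | $\Theta(\sqrt{n\log\lvert\Pi\rvert})$ |
| Total order (**new**) | $\tilde\Theta(\sqrt{n\log\lvert\Pi\rvert})$ |
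| Least element, not total (**new**) | $\tilde\Theta(n^{2/3}\log^{1/3}\lvert\Pi\rvert)$ |
| No least element (**new**) | $\Theta(n)$ |

*Table 1. Worst-case regret over classes of a given size, for fixed $K$, $N\ge n$ and $\log_2|\Pi|\le n$.*

### 1.2. Related Work

**Monotone decisions.** Besides the papers above, the closest work is Gupta and Kamble (2021). They study a contextual problem in which an individual may not be treated much worse than a *similar* earlier individual, and the truth is one of finitely many utility models. Our constraint compares an individual only with that individual's own earlier prescriptions, and we assume no reward model. Xiong et al. (2024) study irreversible rollouts with the aim of estimating an effect.

Jia et al. (2023) move no further than the most cautious plausible optimum, a principle they call *conservatism under uncertainty*. Our update is a weighted, randomized form of this principle. Our lower bounds use the dilemma between waiting and overshooting, as do theirs and those of Chen (2021).

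**Techniques.** We use exponential weights with importance weighting, as in EXP4 (Auer et al. 2002). Choosing a decision that makes the weighted regret increment vanish is Blackwell's condition (Blackwell 1956; see Cesa-Bianchi and Lugosi 2006). Our regret decomposition is of the performance-difference type (Kakade and Langford 2002). The logarithmic sum in our variance bound resembles the coverability argument of Xie et al. (2023). The new ingredients are a monotone solution of Blackwell's condition and the identity that controls its variance.

## 2. Formulation and Basic Assumptions

There are $n\ge2$ rounds and a set $[K]=\{1,\dots,K\}$ of actions, $K\ge2$, with a partial order $\preceq$. Until Section 5, this is the usual total order. In round $t$ an individual arrives with a context $X_t\in\mathcal X$, a cohort label $J_t\in[N]$ and a hidden reward vector $R_t\in[0,1]^K$.

**Assumption 1 (Stationary population).** The pairs $(X_t,R_t)$ are i.i.d. from an unknown distribution with context marginal $\mu$. The labels $J_t$ are i.i.d. uniform and independent of these pairs.

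A label can be a lottery number or the hash bucket of a user identifier. The case $N=1$ means that there are no labels.

**Definition 1 (Escalation policy).** Before round $t$, a policy posts a measurable *rule* $\phi_t:\mathcal X\times[N]\to[K]$, based on its past observations and its own randomness. It then observes $(X_t,J_t)$, takes the action $A_t=\phi_t(X_t,J_t)$ and observes $R_t(A_t)$. It is an *escalation policy* if, almost surely,
$$\phi_{t-1}(x,j)\preceq\phi_t(x,j)\qquad\text{for all }x,\ j\text{ and }t\ge2 .$$

The constraint applies to every individual, whether or not that individual has arrived. It therefore remains binding when contexts never repeat. With one context and $N=1$, it is the requirement of Chen (2021).

A *kernel* $P$ assigns a vector $P(\cdot|x)\in\mathbb R^K$ to each context. Its *value* is
$$V(P)=\int\sum_aP(a|x)\,r(x,a)\,\mu(dx),\qquad r(x,a)=\mathbb E[R_1(a)\mid X_1=x].$$
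An *expert* is a map $\pi:\mathcal X\to[K]$, which we identify with a kernel of point masses. The learner knows $n$, $N$ and a finite class $\Pi$ of at least two experts.

**Definition 2 (Regret).** $\ \mathrm{Reg}=n\max_{\pi\in\Pi}V(\pi)-\mathbb E\sum_{t=1}^nR_t(A_t)$.

Let $Q_t(a|x)=|\{j:\phi_t(x,j)=a\}|/N$, and let $\mathbb E_t$ denote expectation given everything that precedes the arrival in round $t$. Then $\mathbb E_tR_t(A_t)=V(Q_t)$. Throughout, we write
$$z_+=\max\{z,0\},\qquad L=2+\log n,\qquad m_t=n-t+1 .$$
A tilde on $O$ or $\Theta$ hides logarithmic factors in $n$.

## 3. The Cautious Update

### 3.1. An illustrative example: waiting for unanimity

A natural policy keeps the experts that are statistically plausible and escalates at $x$ only as far as all of them agree. This fails for general classes.

Let $K=2$ and let $X_t$ be uniform on $[n^2]$. Action $2$ pays $1$ and action $1$ pays $0$. Let $\Pi$ contain the constant expert $2$ and, for each $z$, an expert $\pi_z$ that recommends action $1$ only at $z$. Until $z$ arrives, $\pi_z$ agrees with the best expert on all the data, so it blocks escalation at $z$. Almost every arrival is new, and the regret is linear although $\log|\Pi|=O(\log n)$.

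Following a weighted vote of the experts is also unsafe, because an early vote can escalate much of the population by mistake. We will let the experts who object to an escalation slow it down, according to their weight and the time that remains.

### 3.2. Locked-in Regret

Consider probability kernels $P_0,P_1,\dots,P_n$, where $P_0$ always selects action $1$. For a distribution $P$ on $[K]$, let $P\vee c$ be the law of $\max\{a,c\}$ when $a\sim P$. Define $P\vee\pi$ context by context. This is the closest that a population currently at $P$ can come to following $\pi$.

**Definition 3 (Locked-in regret).** For any map $\pi:\mathcal X\to[K]$, let
$$G_t(\pi)=nV(\pi)-\sum_{s\le t}V(P_s)-(n-t)V(P_t\vee\pi).$$

This is the regret against $\pi$ if we use $P_t\vee\pi$ in every round after $t$. In particular,
$$G_0(\pi)=0,\qquad G_n(\pi)=nV(\pi)-\sum_{t=1}^nV(P_t).\tag{1}$$
Its increment is
$$g_t(\pi):=G_t(\pi)-G_{t-1}(\pi)=\int\sum_a\nu_t^{\pi(x)}(a|x)\,r(x,a)\,\mu(dx),\tag{2}$$
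where, at each context,
$$\nu_t^c=m_t\,(P_{t-1}\vee c)-(m_t-1)\,(P_t\vee c)-P_t.\tag{3}$$
The learner knows the vectors $\nu_t^c$. A single observation can therefore be used to estimate the effect of an escalation on all remaining rounds.

### 3.3. Balancing the Increments

Fix a context and omit it from the notation. Let $W_t$ be a distribution on $[K]$, which represents the experts' recommendations in round $t$. Write $H_t$ and $F_t$ for the cumulative distribution functions (cdfs) of $W_t$ and $P_t$.

**Definition 4 (Cautious update).** Starting from $F_0(a)=1$ for $a\in[K]$, set
$$F_t(a)=F_{t-1}(a)\cdot\frac{m_tH_t(a)}{1+(m_t-1)H_t(a)}.\tag{4}$$

The fraction is the cdf of the minimum of a geometric number of draws from $W_t$, with $m_t$ draws on average (Marshall and Olkin 1997). Hence $F_t$ is a cdf and $F_t\le F_{t-1}$. In words, we consult about as many experts as there are rounds left, and we escalate only to the *lowest* action that any of them recommends.

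**Proposition 1 (Balance, range and variance).** *Let $W_1,\dots,W_n$ be any distributions on $[K]$ with $W_t(1)\ge\lambda>0$, and define $P_t$ by (4).*

*(a) For every $t$, $\ \sum_cW_t(c)\,\nu_t^c=0$.*

*(b) For every $t$ and $c$, $\ \sum_a\nu_t^c(a)=0$ and $\sum_a\nu_t^c(a)_+\le1/\lambda$.*

*(c) If $Q_t(a)\ge\frac12\max\{P_t(a),1/n\}$ for all $t$ and $a$, then*
$$\sum_{t=1}^n\sum_cW_t(c)\sum_a\frac{\nu_t^c(a)^2}{Q_t(a)}\le2KnL .$$

The proof is in Appendix A. In part (c), a single round can contribute far more than $K$. However, the contribution of action $a$ is controlled by the changes in $F_t(a)$ and $P_t(a)/F_t(a)$. Both are monotone in $t$, so the sum telescopes. Irreversibility itself thus keeps the total variance small.

## 4. Totally Ordered Actions

### 4.1. The Cautious Exponential Weights Policy

Let $\ell=\lceil N/n\rceil$. For each action, we reserve $\ell$ cohorts that receive it in every round. The other $N'=N-K\ell$ cohorts are *free*, and we number them $1,\dots,N'$.

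---

**Algorithm 1. Cautious Exponential Weights (CEW)**

Set $\lambda=\frac12\sqrt{\log|\Pi|/(KnL)}$. For $t=1,\dots,n$:

1. **Weigh the experts.** Let $w_t$ be the distribution on $\Pi$ proportional to $\exp\big(\lambda\sum_{s<t}\hat g_s(\pi)\big)$, and set
$$W_t(c|x)=\lambda\mathbf 1\{c=1\}+(1-\lambda)\,w_t(\{\pi:\pi(x)=c\}).$$
2. **Escalate.** Define $F_t(\cdot|x)$ by (4) for every $x$. For each free cohort $j$, post
$$\phi_t(x,j)=\min\{a:F_t(a|x)\ge j/N'\}.$$
3. **Estimate.** After the round, for each $\pi$, write $\nu=\nu_t^{\pi(X_t)}(\cdot|X_t)$ and set
$$\hat g_t(\pi)=\sum_a\nu(a)_+-\frac{\nu(A_t)_+-\nu(A_t)R_t(A_t)}{Q_t(A_t|X_t)}.\tag{5}$$

---

Since $F_t\le F_{t-1}$, CEW is an escalation policy. Its rule can be evaluated at any context from $w_1,\dots,w_t$ in time $O(t(|\Pi|+K))$.

### 4.2. Regret Analysis of the CEW Policy

**Theorem 1 (Upper bound, total order).** *For every class $\Pi$ and every distribution of $(X_t,R_t)$, CEW satisfies*
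$$\mathrm{Reg}\le5\sqrt{Kn(2+\log n)\log|\Pi|}+2K\Big(1+\frac nN\Big).$$

If $\lambda>1/2$ or $K\ell>N/2$, the bound exceeds $n$. In these cases we let CEW always select action $1$.

We outline the argument and give the details in Appendix B. By (1), the regret of the kernels $P_t$ against $\pi$ is $\sum_tg_t(\pi)$. Exponential weights keeps this sum close to the sum of the $w_t$-averages of $g_t$. By Proposition 1(a), those averages would vanish were it not for the extra mass $\lambda$ on action $1$, which costs $O(\lambda n)$. That mass limits the speed of escalation and ensures $\hat g_t\le1/\lambda$. Finally, Proposition 1(c) bounds the second-order term by $O(\lambda KnL)$.

Continuous contexts can take the place of cohort labels.

**Corollary 1 (No labels).** *Let $N=1$, and suppose that the learner knows a finite partition of $\mathcal X$ into cells of probability at most $n^{-3}$. Then some escalation policy has*
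$$\mathrm{Reg}\le5\sqrt{KnL\log|\Pi|}+4K+1 .$$

A fine grid gives such a partition if $\mu$ has a density on $[0,1]^d$ with a known upper bound. The regret does not depend on that bound.

**Corollary 2 (Lipschitz rewards).** *Let the actions be $[0,1]$, let $\mathcal X=[0,1]^d$, and let $r(x,a)$ be $1$-Lipschitz in the sup norm. Suppose that either*

- *$d\ge1$, $N=1$ and $\mu$ has a density with a known upper bound, or*
- *$d=0$ and $N\ge n^{2/3}$.*

*Then some escalation policy has regret $O(n^{(d+2)/(d+3)}\log n)$ against $n\,\mathbb E\max_ar(X_1,a)$.*

This is the exponent of the unconstrained problem (Lu et al. 2010, Slivkins 2014). By contrast, the regret is linear when $d=0$ and $N=1$ (Chen 2021, Proposition 1).

### 4.3. Lower Bounds

Agarwal et al. (2012) showed that, for $M\ge K$ and $n\ge K\log M/\log K$, every unconstrained policy has regret $\Omega(\sqrt{Kn\log M/\log K})$ on some i.i.d. instance with at most $M$ experts. An unconstrained learner can generate cohort labels itself, so the bound applies here. The first term of Theorem 1 is thus optimal up to a factor $\sqrt{\log n\log K}$. The next result shows what the constraint does cost.

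**Theorem 2 (Lower bound, total order).** *There are two instances with one context, the same two experts and deterministic rewards such that the following hold.*

*(a) Every escalation policy has regret at least $\max\{n/(4N),\sqrt n/8\}$ on one of them.*

*(b) No escalation policy that is independent of $n$ has regret $o(n)$ on both.*

An unconstrained learner has constant regret on these instances. For fixed $K$ and $|\Pi|$, Theorems 1 and 2 give the minimax regret $\tilde\Theta(\sqrt n+n/N)$. So, up to logarithms, $\sqrt n$ cohorts are necessary and sufficient for the unconstrained rate.

## 5. Partially Ordered Actions

Now let $\preceq$ be any partial order on $[K]$. Suppose first that it has a least element, which we call action $1$. A cohort can then wait at this action and later commit to any other. The following policy commits the population a little at a time and learns from those already committed.

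---

**Algorithm 2. Gradual Commitment (GC)**

Reserve cohorts as in Section 4.1. Set $s=\lceil(KL\log|\Pi|)^{1/3}n^{2/3}\rceil$, $\lambda=\sqrt{\log|\Pi|/(sKL)}$ and $S_0=0$. For $t=1,\dots,s$:

1. Let $w_t(\pi)\propto\exp\big(\lambda\sum_{u<t}\hat g_u(\pi)\big)$ and $S_t(a|x)=S_{t-1}(a|x)+\frac1s\,w_t(\{\pi:\pi(x)=a\})$.
2. At each $x$, commit further free cohorts, in order of index, until $\lfloor N'S_t(a|x)\rfloor$ are committed to each action $a$. Uncommitted cohorts receive action $1$.
3. After the round, set $\hat g_t(\pi)=-\mathbf 1\{\pi(X_t)=A_t\}\,(1-R_t(A_t))/Q_t(A_t|X_t)$.

Keep the rule of round $s$ in all later rounds.

---

The counts in Step 2 are nondecreasing in $t$ and sum to at most $N'$, so GC is an escalation policy. If $s>n$ or $K\ell>N/2$, we let it always select action $1$.

**Theorem 3 (Upper bound, least element).** *If $\preceq$ has a least element, then GC satisfies*
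$$\mathrm{Reg}\le4(KL\log|\Pi|)^{1/3}n^{2/3}+2K\Big(1+\frac nN\Big).$$

**Theorem 4 (Lower bounds, other orders).** *Let $N$ be arbitrary.*

*(a) Suppose that two actions are incomparable, and let $D\in[n]$. There is a class of $2^D$ experts such that every escalation policy has regret at least $D^{1/3}n^{2/3}/23$ on some instance.*

*(b) Suppose that there is no least element. There is a class of two experts such that every escalation policy has regret at least $n/2$ on some instance.*

The difference from Theorem 1 lies in the cost of waiting. On a line, a learner that is unsure which of two actions is best can wait at the lower one, and the closer their rewards, the less this costs. With two incomparable actions, it may have to wait at an action that is much worse than both.

These results establish Table 1. We do not know whether the factor $\sqrt{\log n}$ in Theorem 1 can be removed, nor the optimal dependence on $K$ in the term $Kn/N$. Like EXP4, our policies enumerate $\Pi$, and we leave oracle-efficient versions open.

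## Appendix A. Omitted Proofs in Section 3

**Proof of Proposition 1.** Since $H_t\ge\lambda$ on $[K]$, every $F_t(a)$ with $a\in[K]$ is positive. Set $F_t(0)=0$. The update (4) is equivalent to
$$\frac1{H_t(a)}=m_t\frac{F_{t-1}(a)}{F_t(a)}-(m_t-1).\tag{6}$$
The cdf of $P_t\vee c$ at $a$ is $\mathbf 1\{c\le a\}F_t(a)$. By (3) and (6),
$$\sum_{b\le a}\nu_t^c(b)=\mathbf 1\{c\le a\}\big(m_tF_{t-1}(a)-(m_t-1)F_t(a)\big)-F_t(a)=F_t(a)\,(Z_a-1),\tag{7}$$
where $Z_a=\mathbf 1\{c\le a\}/H_t(a)$.

**(a)** Let $\mathbb E_c$ denote expectation over $c\sim W_t$. We have $\mathbb E_cZ_a=1$, so all partial sums of $\mathbb E_c\nu_t^c$ vanish.

**(b)** Since $Z_K=1$, the entries of $\nu_t^c$ sum to zero. The function $\psi(a)=\mathbf 1\{c\le a\}F_t(a)$ is nondecreasing, with $\psi(0)=0$ and $\psi(K)=1$. For $a\ge2$, (7) and $H_t(a-1)\le H_t(a)$ give
$$\nu_t^c(a)=\frac{\psi(a)}{H_t(a)}-\frac{\psi(a-1)}{H_t(a-1)}-P_t(a)\le\frac{\psi(a)-\psi(a-1)}{\lambda}.$$
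Also $\nu_t^c(1)\le\psi(1)/\lambda$. These upper bounds are nonnegative and sum to $1/\lambda$.

**(c)** Fix $a$ and let
$$y_t=\frac{P_t(a)}{F_t(a)}=1-\frac{F_t(a-1)}{F_t(a)}\in[0,1].$$
Suppose first that $a\ge2$. Taking differences in (7) gives
$$\nu_t^c(a)=P_t(a)(Z_a-1)+F_t(a-1)(Z_a-Z_{a-1}).$$
Since $\mathbb E_c[Z_aZ_b]=1/H_t(\max\{a,b\})$, the two terms are orthogonal, and
$$\mathbb E_c\,\nu_t^c(a)^2=P_t(a)^2\Big(\frac1{H_t(a)}-1\Big)+F_t(a-1)^2\Big(\frac1{H_t(a-1)}-\frac1{H_t(a)}\Big).$$
By (6),
$$\frac1{H_t(a)}-1=m_t\,\frac{F_{t-1}(a)-F_t(a)}{F_t(a)},$$
and
$$F_t(a-1)\Big(\frac1{H_t(a-1)}-\frac1{H_t(a)}\Big)=m_t\big(F_{t-1}(a-1)-F_{t-1}(a)(1-y_t)\big)=m_tF_{t-1}(a)(y_t-y_{t-1}).$$
The left side is nonnegative, so $y_t$ is nondecreasing in $t$. Substituting, we obtain
$$\mathbb E_c\,\nu_t^c(a)^2=m_t\Big[P_t(a)\,y_t\big(F_{t-1}(a)-F_t(a)\big)+F_t(a-1)F_{t-1}(a)(y_t-y_{t-1})\Big].\tag{8}$$
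For $a=1$ we have $\nu_t^c(1)=P_t(1)(Z_1-1)$ and $y_t\equiv1$, so (8) holds as well.

By hypothesis, $Q_t(a)\ge\frac12P_t(a)$ and $Q_t(a)\ge\frac12F_t(a)\max\{y_t,1/n\}$. Apply the first bound to the first term of (8) and the second bound to the second term. This gives
$$\frac{\mathbb E_c\,\nu_t^c(a)^2}{Q_t(a)}\le2n\Big[F_{t-1}(a)-F_t(a)+\frac{y_t-y_{t-1}}{\max\{y_t,1/n\}}\Big].$$
The differences $F_{t-1}(a)-F_t(a)$ sum to at most $1$. For any nondecreasing sequence $(y_t)$ in $[0,1]$,
$$\sum_t\frac{y_t-y_{t-1}}{\max\{y_t,1/n\}}\le\int_0^1\frac{dy}{\max\{y,1/n\}}=1+\log n.\tag{9}$$
Each action therefore contributes at most $2nL$. ∎

## Appendix B. Details of the Upper Bounds

### B.1. Preliminaries

Write $\langle w,f\rangle=\sum_\pi w(\pi)f(\pi)$. The first lemma is standard.

**Lemma 1 (Exponential weights).** *Suppose that $\hat g_t(\pi)\le1/\lambda$ for all $t$ and $\pi$, and let $w_t(\pi)\propto\exp(\lambda\sum_{u<t}\hat g_u(\pi))$. Then, for every $\pi\in\Pi$,*
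$$\sum_t\hat g_t(\pi)\le\sum_t\langle w_t,\hat g_t\rangle+\frac{\log|\Pi|}\lambda+\frac{3\lambda}4\sum_t\langle w_t,\hat g_t^2\rangle.$$

*Proof.* For $z\le1$ we have $e^z\le1+z+\frac34z^2$. Hence
$$\lambda\sum_t\hat g_t(\pi)-\log|\Pi|\le\sum_t\log\langle w_t,e^{\lambda\hat g_t}\rangle\le\sum_t\Big(\lambda\langle w_t,\hat g_t\rangle+\tfrac34\lambda^2\langle w_t,\hat g_t^2\rangle\Big).\qquad∎$$

Note that $1/n\le\ell/N\le1/n+1/N$. If $K\ell>N/2$, then $2K(1+n/N)>n$, and Theorems 1 and 3 are trivial. We assume from now on that $N'\ge N/2$.

**Lemma 2 (Rounding to cohorts).** *Let $S$ be a nonnegative kernel with $\sum_aS(a|x)\le1$. Suppose that, for all $x$ and $a$, at least $N'S(a|x)-1$ free cohorts receive $a$ at $x$ in round $t$. Then*
$$Q_t(a|x)\ge\tfrac12\max\{S(a|x),1/n\}\qquad\text{and}\qquad V(Q_t)\ge V(S)-K\Big(\frac1n+\frac1N\Big).$$

*Proof.* Counting the reserved cohorts gives
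$$NQ_t(a|x)\ge\ell+(N'S(a|x)-1)_+\ge\max\{N'S(a|x),\ell\}.$$
This proves the first claim. Since rewards lie in $[0,1]$, it also gives $V(Q_t)\ge(N'/N)V(S)\ge V(S)-K\ell/N$. ∎

### B.2. Proof of Theorem 1

We may assume $\lambda\le1/2$. Exactly $\lfloor N'F_t(a|x)\rfloor$ free cohorts receive an action at most $a$ at $x$. So Lemma 2 applies with $S=P_t$. The objects $w_t,W_t,P_t,Q_t,\nu_t^c$ and $g_t$ are all determined before the arrival in round $t$.

**Step 1: The estimator.** In (5), write $\hat g_t(\pi)=B-Y$, where $B=\sum_a\nu(a)_+$. Since $R_t(A_t)\in[0,1]$,
$$0\le Y\le\frac{|\nu(A_t)|}{Q_t(A_t|X_t)}.$$
Proposition 1(b) then gives $\hat g_t(\pi)\le1/\lambda$.

Given the past and $(X_t,R_t)$, the action $A_t$ has law $Q_t(\cdot|X_t)$, which has full support. The conditional mean of $\hat g_t(\pi)$ is therefore $\sum_a\nu(a)R_t(a)$. By (2),
$$\mathbb E_t\,\hat g_t(\pi)=g_t(\pi).\tag{10}$$

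The entries of $\nu$ sum to zero, so $B=\frac12\sum_a|\nu(a)|$. By Cauchy–Schwarz, $B^2\le\frac14\sum_a\nu(a)^2/Q_t(a|X_t)$. Since $B,Y\ge0$, we have $(B-Y)^2\le B^2+Y^2$, and hence
$$\mathbb E_t\big[\hat g_t(\pi)^2\mid X_t\big]\le\frac54\sum_a\frac{\nu(a)^2}{Q_t(a|X_t)}.\tag{11}$$

**Step 2: The first-order term.** Let $\pi_0$ be the constant map $1$, which need not belong to $\Pi$. Proposition 1(a), applied at each context, and (2) give
$$(1-\lambda)\langle w_t,g_t\rangle+\lambda g_t(\pi_0)=0.$$
By (1), $\sum_tg_t(\pi_0)=G_n(\pi_0)\ge-n$. Therefore
$$\sum_t\langle w_t,g_t\rangle\le\frac{\lambda n}{1-\lambda}\le2\lambda n.\tag{12}$$

**Step 3: The second-order term.** Define
$$v_t(x)=\sum_cW_t(c|x)\sum_a\frac{\nu_t^c(a|x)^2}{Q_t(a|x)}.$$
We have $w_t(\{\pi:\pi(x)=c\})\le2W_t(c|x)$, and $X_t\sim\mu$ is independent of the past. So (11) yields
$$\mathbb E_t\langle w_t,\hat g_t^2\rangle\le\frac52\int v_t(x)\,\mu(dx).$$
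On every sample path and at every $x$, Proposition 1(c) gives $\sum_tv_t(x)\le2KnL$. Exchanging the sum and the integral,
$$\mathbb E\sum_t\langle w_t,\hat g_t^2\rangle\le5KnL.\tag{13}$$

**Step 4: Conclusion.** Take expectations in Lemma 1 and use (10), (12) and (13). Since $KL\ge4$, every $\pi\in\Pi$ satisfies
$$\mathbb E\,G_n(\pi)\le2\lambda n+\frac{\log|\Pi|}\lambda+\frac{15}4\lambda KnL\le\frac{\log|\Pi|}\lambda+\frac{17}4\lambda KnL\le5\sqrt{KnL\log|\Pi|}.$$
By (1) and Lemma 2, $\mathrm{Reg}\le\max_{\pi\in\Pi}\mathbb E\,G_n(\pi)+K(1+n/N)$. ∎

### B.3. Proofs of the Corollaries

**Proof of Corollary 1.** Before the first round, give each cell an independent uniform label in $[n]$. Run CEW with $n$ cohorts, taking the label of the cell of $x$ as the cohort of $x$. The posted rules depend on $x$ alone and are nondecreasing in $t$.

Couple this with a second run, in which the label is replaced by a fresh uniform one whenever a cell is revisited. The second run satisfies Assumption 1, so Theorem 1 applies to it. The runs agree unless two contexts share a cell, which has probability at most $\binom n2n^{-3}\le1/(2n)$. Their expected total rewards thus differ by at most $1/2$. ∎

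**Proof of Corollary 2.** Let $K=\lceil n^{1/(d+3)}\rceil$ and use the actions $1/K,2/K,\dots,1$. Split $\mathcal X$ into $K^d$ equal cubes. Let $\Pi$ contain all experts that are constant on each cube, so that $\log|\Pi|=K^d\log K$.

On each cube, take the grid action nearest to an optimal action for the center. By the Lipschitz condition, this expert loses at most $2/K$ at every context. Apply Corollary 1 if $d\ge1$ and Theorem 1 if $d=0$. The regret is at most
$$\frac{2n}K+5\sqrt{K^{d+1}nL\log K}+O(n^{2/3})=O\big(n^{(d+2)/(d+3)}\log n\big).\qquad∎$$

### B.4. Proof of Theorem 3

If $s>n$, the bound is trivial. Otherwise Lemma 2 applies with $S=S_t$ for $t\le s$. We have $\hat g_t\le0$ and $\mathbb E_t\hat g_t(\pi)=V(\pi)-1$. Moreover,
$$\mathbb E_t\langle w_t,\hat g_t^2\rangle\le\int\sum_a\frac{w_t(\{\pi:\pi(x)=a\})}{Q_t(a|x)}\,\mu(dx)\le2s\int\sum_a\frac{S_t(a|x)-S_{t-1}(a|x)}{\max\{S_t(a|x),1/n\}}\,\mu(dx).$$
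By (9), these bounds sum to at most $2sKL$. Since $V(S_s)=\frac1s\sum_{t\le s}\langle w_t,V\rangle$, Lemma 1 gives
$$\max_{\pi\in\Pi}V(\pi)-\mathbb E\,V(S_s)\le\frac{\log|\Pi|}{\lambda s}+\frac32\lambda KL=\frac52\sqrt{\frac{KL\log|\Pi|}s}.$$
The first $s$ rounds cost at most $s$. Applying Lemma 2 to the remaining rounds,
$$\mathrm{Reg}\le s+\frac{5n}2\sqrt{\frac{KL\log|\Pi|}s}+K\Big(1+\frac nN\Big).$$
Substituting the value of $s$ completes the proof. ∎

## Appendix C. Details of the Lower Bounds

### C.1. Proof of Theorem 2

Let $\Pi$ consist of the constant experts $1$ and $2$. Action $1$ pays $1/2$ in both instances. Every other action pays $1$ in instance $+$ and $0$ in instance $-$.

Let $q_t$ be the fraction of cohorts above action $1$ in round $t$ under instance $-$. Let $\tau$ be the first round with $q_t>0$, and let $\sigma\ge\tau$ be the first round with $A_t>1$. Each equals $n+1$ if there is no such round. Run both instances with the same labels and internal randomness. The runs agree up to and including the choice of $A_\sigma$, so
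$$\mathrm{Reg}^+\ge\tfrac12\,\mathbb E[\sigma-1],\qquad\mathrm{Reg}^-=\tfrac12\sum_{t=1}^n\mathbb E\,q_t .$$

**(a)** For $t\ge\tau$ we have $q_t\ge1/N$. Hence
$$\mathrm{Reg}^++\mathrm{Reg}^-\ge\frac{\mathbb E[\tau-1]}2+\frac{\mathbb E[n+1-\tau]}{2N}\ge\frac n{2N},$$
and one of the two regrets is at least $n/(4N)$.

Next let $u=\lceil\sqrt n\rceil\le2\sqrt n$. Since $q_t$ is nondecreasing,
$$\mathbb P(\sigma\le u)\le\sum_{t\le u}\mathbb E\,q_t\le\frac{2u}n\,\mathrm{Reg}^- .$$
If $\mathrm{Reg}^-\le\sqrt n/8$, this probability is at most $1/2$, and so $\mathrm{Reg}^+\ge u/4\ge\sqrt n/4$.

**(b)** For a policy that is independent of $n$, the numbers $\mathbb E\,q_t$ form one infinite nondecreasing sequence. If $\mathrm{Reg}^-=o(n)$, they are all zero. The policy then never leaves action $1$ in either instance, and $\mathrm{Reg}^+=n/2$. ∎

### C.2. Proof of Theorem 4

**(a)** Let $a$ and $b$ be incomparable. Let the context be uniform on $[D]$, and let $\Pi=\{a,b\}^D$. Set
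$$u=\lceil D^{1/3}n^{2/3}\rceil\in[D,n],\qquad\Delta=\tfrac18\sqrt{D/u}\le\tfrac18 .$$
Draw $\theta$ uniformly from $\{a,b\}^D$. At context $x$, action $\theta_x$ has a Bernoulli reward with mean $\frac12+\Delta$. The other action in $\{a,b\}$ has a Bernoulli reward with mean $\frac12-\Delta$. All remaining actions pay $0$.

The regret averaged over $\theta$ is the average over pairs $(x,j)$ of $\mathbb E\,C_{x,j}$, where
$$C_{x,j}=\sum_{t=1}^n\Big(\tfrac12+\Delta-r\big(x,\phi_t(x,j)\big)\Big)\ge0 .$$
Fix $(x,j)$. The sequence $\phi_t(x,j)$ is a chain, so it visits at most one of $a$ and $b$. Define $\hat\theta=a$ if it visits $a$ by round $u$, and $\hat\theta=b$ otherwise. If $\hat\theta\ne\theta_x$, one of the following holds.

- The sequence visits the worse of $a$ and $b$. It then never visits $\theta_x$, so $C_{x,j}\ge2\Delta n$.
- The sequence visits neither action by round $u$. Then $C_{x,j}\ge u/2$.

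The estimate $\hat\theta$ depends only on the first $u$ rounds and the policy's randomness. Changing $\theta_x$ alone changes their joint law by a KL divergence of at most
$$\frac uD\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16u\Delta^2}D=\frac14 .$$
By Pinsker's inequality, the total variation distance is below $1/2$, so $\mathbb P(\hat\theta\ne\theta_x)\ge1/4$. Using $u\le2D^{1/3}n^{2/3}$, we conclude that
$$\mathbb E\,C_{x,j}\ge\frac14\min\Big\{2\Delta n,\frac u2\Big\}\ge\frac{D^{1/3}n^{2/3}}{16\sqrt2}\ge\frac{D^{1/3}n^{2/3}}{23}.$$
Some value of $\theta$ therefore has at least this regret.

**(b)** A finite order without a least element has two distinct minimal elements $a$ and $b$. Use one context and the constant experts $a$ and $b$. In the first instance, $a$ pays $1$ and all other actions pay $0$. In the second, $b$ pays $1$ and all other actions pay $0$.

The first rule has the same law in both instances. So one of the two actions, say $a$, is initially given to at most half of the cohorts in expectation. Since $a$ is minimal, no other cohort can ever reach it. The regret in the first instance is then at least $n/2$. ∎
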